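# The attraction region of perturbed homogeneous time delay systems for large delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider homogeneous time delay systems of degree $\mu>1$ whose delay free part is asymptotically stable. They are subject to perturbations of order $\sigma$, $(\mu+1)/2<\sigma<\mu$, whose time-varying coefficients are bounded and have bounded integrals. The origin is known to be attractive for every delay $h$, and we ask how fast its attraction region can shrink as $h$ grows. Using a Lyapunov–Krasovskii functional with delay independent bounds, we show that the radius is at least of order $h^{-(\mu-\sigma+1)/(\mu-1)}$, $h^{-1}\ln h$ or $h^{-1/(\sigma-1)}$, according as $\sigma<2$, $\sigma=2$ or $\sigma>2$. The earlier estimate is $O(h^{-1/(2\sigma-\mu-1)})$. For each pair $(\mu,\sigma)$, the new order is attained by a system of the class, through initial functions that resonate with the perturbation. For periodic homogeneous perturbations with $\sigma\ge2$, under suitable excitation and repulsion conditions, we also find the exact leading term of the radius from a minimum time control problem.

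## I. Introduction

When the linearisation of a time delay system vanishes, its local behaviour is governed by homogeneous terms of degree greater than one. For such systems, the Razumikhin method shows that asymptotic stability of the delay free system survives any constant delay [1], [2]. The Lyapunov–Krasovskii functionals of [3] lead to the same conclusion. Oscillating perturbations, whose order may be lower than the homogeneity degree, were treated in [4] without delay, in [1] by the Razumikhin method, and in [5] by means of functionals. Extensions to distributed delays appeared in [6], [7].

The system studied by Portilla, Alexandrova and Mondié [5] is
$$\dot x(t)=f(x(t),x(t-h))+B(t)Q(x(t),x(t-h)),\qquad t\ge0, \tag{1}$$
with $x(t)\in\mathbb R^n$. We take $f$ continuously differentiable and homogeneous of degree $\mu>1$. The matrix $B(t)$ is continuous and bounded, and so is
$$I(t)=\int_0^tB(s)\,ds. \tag{2}$$
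The function $Q$ is continuously differentiable, $Q(0,0)=0$, and
$$\left\|\frac{\partial Q(\mathrm x_1,\mathrm x_2)}{\partial \mathrm x_j}\right\|\le q\,(\|\mathrm x_1\|+\|\mathrm x_2\|)^{\sigma-1},\qquad j=1,2. \tag{3}$$
Our starting point is the following theorem.

**Theorem 1** ([1], [5]). *Let the system*
$$\dot x=f(x,x) \tag{4}$$
*be asymptotically stable, and let $\sigma>(\mu+1)/2$. Then the trivial solution of (1) is asymptotically stable for every $h>0$.*

The conclusion is delay independent, but the attraction region need not be. If $B\equiv0$, a change of scale shows that its radius is a constant, possibly infinite, times
$$d_h=h^{-1/(\mu-1)}.$$
For $\sigma\ge\mu$, the estimate $\Delta$ of the radius in [5, Theorem 2] can be made of order $d_h$ too. We therefore assume throughout that
$$(\mu+1)/2<\sigma<\mu. \tag{5}$$
For a nonzero perturbation, the requirement $c_0>0$ in [5, Lemma 1] then forces
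$$\Delta=O\big(h^{-1/(2\sigma-\mu-1)}\big). \tag{6}$$
The exponent in (6) is unbounded as $\sigma$ approaches $(\mu+1)/2$.

The purpose of this paper is to find the true dependence of the radius on a large delay. To our knowledge, this question has not been addressed. The answer involves the way in which the delayed state enters the perturbation. Put $G(\mathrm x,\mathrm u)=Q(\mathrm x,\mathrm u)-Q(\mathrm x,0)$, and fix $a\in[0,\sigma-1]$ such that
$$\|G(\mathrm x,\mathrm u)\|\le q_0\|\mathrm u\|^{\sigma-a}(\|\mathrm x\|+\|\mathrm u\|)^a \tag{7}$$
for some $q_0$. By (3), the choice $a=\sigma-1$ is always possible. Define
$$\rho(h)=\begin{cases}h^{-\frac{\mu-a}{(\mu-1)(\sigma-a)}},&a<1,\\[2pt] (h^{-1}\ln h)^{\frac1{\sigma-1}},&a=1,\\[2pt] h^{-\frac1{\sigma-1}},&a>1.\end{cases} \tag{8}$$
This quantity exceeds the order in (6) by a positive power of $h$, and $\rho(h)=o(d_h)$. Under (5) and the hypotheses of Theorem 1, we prove the following.

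- The radius is at least $c\rho(h)$ (Theorem 2). Slowly varying initial functions are attracted up to the larger size $cd_h$ (Theorem 3).
- For homogeneous $Q$, under an excitation condition and a repulsion condition, the radius has exactly the order $\rho(h)$ (Theorem 4). The repulsion condition is not needed if the solutions are also required to remain of size $O(d_h)$.
- If moreover $B$ is periodic and $a\ge1$, the leading term of the radius is given by a minimum time problem (Theorem 5). A stronger excitation condition is used for $a=1$.

Several ingredients come from earlier work. Our functional combines the construction of [3], [5] with the classical averaging substitution. Averaging with delays that are long compared with the oscillations is developed in [8], [9], the latter through a transformation to neutral type. In [10], where the initial function does not depend on the frequency, the second order averaged equation takes a special form on the first delay interval and contains a doubled delay afterwards. Both features reappear below. Initial functions are used as inputs in the counterexamples of [11], and the averaged velocity sets of Section V are standard in control theory [12].

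Section II fixes the notation. The functional is built in Section III and applied in Section IV. Section V proves that the estimates are sharp. An example and some remarks close the paper.

## II. Preliminaries

From now on, (4) is asymptotically stable, (5) and (7) hold, and $h\ge2$. The norm $\|\cdot\|$ is Euclidean, and $U$ is the closed unit ball of $\mathbb R^n$. Initial functions $\varphi$ are continuous on $[-h,0]$, with the maximum norm $\|\varphi\|_h$. Positive constants $c$, $C$, and those implied by $O(\cdot)$, may change from line to line. They never depend on $h$, on time, or on the solution. We write $\asymp$ for two-sided bounds valid for large $h$, and $\sim$ when the ratio tends to one.

For $M\in(0,\infty]$, let $R_M(h)$ be the supremum of the numbers $r$ such that every solution of (1) with $\|\varphi\|_h<r$ exists for all $t\ge0$, tends to zero, and satisfies $\|x(t)\|\le Md_h$ for $t\ge0$. Thus $R_\infty(h)$ is the radius of the largest ball centred at zero in the attraction region, and $R_M\le R_\infty$.

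By [13], system (4) has a twice continuously differentiable Lyapunov function $V$, homogeneous of degree $\gamma\ge2$. Set
$$k=\gamma+\mu-1,\qquad P(\mathrm x,\mathrm u)=\nabla V(\mathrm x)^\top f(\mathrm x,\mathrm u).$$
The function $P$ is continuously differentiable and homogeneous of degree $k$. There are $\alpha_0,\mathrm w>0$ such that
$$V(\mathrm x)\ge\alpha_0\|\mathrm x\|^\gamma,\qquad P(\mathrm x,\mathrm x)\le-\mathrm w\|\mathrm x\|^k. \tag{9}$$

Two classical facts are needed in Section V.

*Aumann's theorem* [14], combined with measurable selection. If $g$ is a continuous vector function on $[t_1,t_2]\times U$, the integrals $\int_{t_1}^{t_2}g(t,u(t))\,dt$ over all measurable $u$ with values in $U$ form a compact convex set.

*Filippov's theorem* [15]. Let $F$ have nonempty compact values and be Lipschitz on $\mathbb R^n$, with constant $\Lambda$ in the Hausdorff distance. Let $\xi$ be absolutely continuous, with $\operatorname{dist}(\xi',F(\xi))\le\omega$ almost everywhere on $[0,\tau]$. Then $\zeta'\in F(\zeta)$ has a solution with $\zeta(0)=\xi(0)$ and $\|\zeta-\xi\|\le\omega\tau e^{\Lambda\tau}$ on $[0,\tau]$.

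## III. Construction of the functional

We use the functional only for $t\ge h$, on the extended state $x_t(\theta)=x(t+\theta)$, $\theta\in[-2h,0]$. For a continuous function $\phi$ on $[-2h,0]$, with maximum norm $\|\phi\|_{2h}$, put
$$z=\phi(0)-I(t)Q(\phi(0),\phi(-h)). \tag{10}$$
With $\mathrm w_1=\mathrm w/5$, define
$$\begin{aligned}v(t,\phi)={}&V(z)+\int_{-h}^0P(z,\phi(\theta))\,d\theta+\mathrm w_1\int_{-h}^0\|\phi(\theta)\|^kd\theta\\&+\mathrm w_1\int_{-2h}^0\Big(3+\frac\theta h\Big)\|\phi(\theta)\|^kd\theta.\end{aligned} \tag{11}$$
There are two differences from [5]. The perturbation is not integrated over the delay interval, and the first integral is evaluated at $z$ instead of $\phi(0)$. Along solutions, $\dot z$ has order $\mu$, whereas $\dot x$ only has order $\sigma$. Write
$$D(\phi)=\sum_{i=0}^2\|\phi(-ih)\|^k+\frac1h\int_{-2h}^0\|\phi(\theta)\|^kd\theta,\qquad m=\max_{i=0,1,2}\|\phi(-ih)\|.$$
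In the next three lemmas, $\delta\in(0,1]$ is a sufficiently small constant independent of $h$. Notice that $\|\phi\|_{2h}\le\delta d_h$ implies $h\|\phi\|_{2h}^{\mu-1}\le\delta^{\mu-1}$, $m\le\delta$ and $\|z\|\le Cm$.

**Lemma 1.** *Along the solutions of (1), if $t>h$ and $\|x_t\|_{2h}\le\delta d_h$, then*
$$\frac{dv(t,x_t)}{dt}\le-\frac{\mathrm w_1}2D(x_t).$$

*Proof.* Let $\mathrm x_i=x(t-ih)$ and $\chi=2\sigma-\mu-1$. By (5), $0<\chi<\sigma-1$. Equation (1) holds at both $t$ and $t-h$, so $\dot x(t)$ and $\dot x(t-h)$ are $O(m^\sigma)$. When (10) is differentiated, the term $BQ$ cancels. Since $z=\mathrm x_0+O(m^\sigma)$, we get
$$\dot z=f(\mathrm x_0,\mathrm x_1)+O(m^{2\sigma-1})=f(z,\mathrm x_1)+O(m^{\mu+\chi}).$$
In particular, $\dot z=O(m^\mu)$, and the derivative of $V(z)$ is $P(z,\mathrm x_1)+O(m^{k+\chi})$. The derivative of the second summand of (11) is
$$P(z,\mathrm x_0)-P(z,\mathrm x_1)+\Big(\int_{t-h}^t\frac{\partial P(z,x(s))}{\partial z}\,ds\Big)\dot z.$$
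The last term here is bounded in absolute value by
$$Cm^\mu\int_{t-h}^t\big(m^{k-1}+\|x(s)\|^{k-1}\big)ds\le Chm^{\mu-1}D(x_t)\le C\delta^{\mu-1}D(x_t).$$
By (9), $P(z,\mathrm x_0)\le-5\mathrm w_1\|\mathrm x_0\|^k+Cm^{k+\sigma-1}$. The two remaining summands of (11) contribute
$$\mathrm w_1\Big(4\|\mathrm x_0\|^k-\|\mathrm x_1\|^k-\|\mathrm x_2\|^k-\frac1h\int_{t-2h}^t\|x(s)\|^kds\Big).$$
Adding up gives $\dot v\le-(\mathrm w_1-C\delta^\chi-C\delta^{\mu-1})D(x_t)$. ∎

**Lemma 2.** *If $\|\phi\|_{2h}\le\delta d_h$, then $v(t,\phi)\ge\frac12\alpha_0\|z\|^\gamma$.*

*Proof.* Young's inequality gives
$$|P(z,\mathrm u)|\le C\|z\|^{\gamma-1}(\|z\|^\mu+\|\mathrm u\|^\mu)\le C\|z\|^k+\mathrm w_1\|\mathrm u\|^k.$$
Hence $v\ge\alpha_0\|z\|^\gamma-Ch\|z\|^k\ge(\alpha_0-C\delta^{\mu-1})\|z\|^\gamma$. ∎

**Lemma 3.** *If $\|\phi\|_{2h}\le\delta d_h$, then $v(t,\phi)\le CD(\phi)^{\gamma/k}$. In particular, $v(t,\phi)\le C\|\phi\|_{2h}^\gamma$.*

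*Proof.* By the same bound on $P$,
$$v\le C\Big(m^\gamma+hm^k+\int_{-2h}^0\|\phi\|^kd\theta\Big)\le C\Big(m^\gamma+\frac1h\int_{-2h}^0\|\phi\|^\gamma d\theta\Big).$$
Now apply Hölder's inequality and $D(\phi)\le5\|\phi\|_{2h}^k$. ∎

These bounds show that a solution is captured once it has been small, on the scale $d_h$, during two consecutive delay intervals.

**Lemma 4.** *There exist $\delta_1,c_1,c_2>0$, independent of $h$ and $t_0\ge0$, with the following property. If a solution satisfies $\|x(t)\|\le r\le\delta_1d_h$ on $[t_0-h,t_0+h]$, then it exists for all $t\ge t_0$, and*
$$\|x(t)\|\le c_1r\big[1+c_2r^{\mu-1}(t-t_0)\big]^{-\frac1{\mu-1}},\qquad t\ge t_0. \tag{12}$$

*Proof.* Write the right-hand side of (12) as $c_1E(t)$. Consider $t>t_0+h$, as long as $\|x\|\le\delta d_h$. Lemmas 1 and 3 give $\dot v\le-cv^{k/\gamma}$, with $v\le Cr^\gamma$ at time $t_0+h$. By comparison and Lemma 2, $\|z(t)\|\le C_0E(t-h)$ for some $C_0$ and $c_2$.

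Decrease $c_2$ so that $1+c_2\le2^{\mu-1}$. Since $hr^{\mu-1}\le1$, the function $E$ changes by at most a factor of two on an interval of length $h$. For small $\delta$, (10) yields
$$\|x(t)\|\le2\|z(t)\|+\tfrac14\|x(t-h)\|\le4C_0E(t)+\tfrac14\|x(t-h)\|.$$
On $[t_0,t_0+h]$ we have $\|x(t)\|\le2E(t)$. Induction over the delay intervals gives (12) with $c_1=\max\{2,8C_0\}$. If $c_1\delta_1<\delta$, the level $\delta d_h$ is never reached, so the estimate holds for all $t\ge t_0$. ∎

## IV. Estimates

### A. Estimates for the attraction region

By Lemma 4, it remains to study the interval $[0,h]$. If $\|\varphi\|_h\le\varepsilon$, write $\varphi(t-h)=\varepsilon u(t)$. On this interval, (1) becomes the control system
$$\dot x=f(x,\varepsilon u)+B(t)Q(x,\varepsilon u),\qquad \|u(t)\|\le1,\quad\|x(0)\|\le\varepsilon. \tag{13}$$
We have no bound on $\dot u$, so we replace (10) by $y=x-I(t)Q(x,0)$. Since $2\sigma-1>\mu$, there is $s_0\in(0,1]$ such that
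$$\tfrac23\|y\|\le\|x\|\le2\|y\|,\qquad\dot y=B(t)G(x,\varepsilon u)+O\big((\|x\|+\varepsilon)^\mu\big) \tag{14}$$
whenever $\|x\|+\varepsilon\le s_0$. We may assume that $2\delta_1\le s_0$. Let $\Phi$ solve $\Phi'=\Phi^a$, $\Phi(0)=2$, with $\Phi=\infty$ from its blow-up time on if $a>1$.

**Lemma 5.** *There is $K\ge1$, independent of $h$, such that if $\|\varphi\|_h\le\varepsilon$ and*
$$r(\varepsilon):=K\varepsilon\,\Phi(Kh\varepsilon^{\sigma-1})\le\delta_1d_h, \tag{15}$$
*then $\|x(t)\|\le r(\varepsilon)$ on $[-h,h]$.*

*Proof.* Let $s=\|y\|+\varepsilon$. As long as $t\le h$ and $\|x\|\le r(\varepsilon)$, we have $\|x\|+\varepsilon\le s_0d_h$. Then (7) and (14) give, almost everywhere,
$$\dot s\le C_1\big(\varepsilon^{\sigma-a}s^a+s/h\big).$$
The function $p=e^{-C_1t/h}s/\varepsilon$ therefore satisfies $\dot p\le C_2\varepsilon^{\sigma-1}p^a$ and $p(0)\le2$. Here $C_1$ and $C_2$ do not depend on $K$. It follows that
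$$\|x(t)\|\le2e^{C_1}\varepsilon\,\Phi(C_2h\varepsilon^{\sigma-1}).$$
This is strictly less than $r(\varepsilon)$ if $K>\max\{2e^{C_1},C_2\}$, so the bound persists up to $t=h$. ∎

Put $\delta_M^*=\min\{\delta_1,M/c_1\}$. By Lemma 4, a solution bounded by $\delta_M^*d_h$ on $[-h,h]$ meets all the requirements in the definition of $R_M$.

**Theorem 2.** *Let (4) be asymptotically stable, and let (5) and (7) hold. For every $M\in(0,\infty]$ there is $c>0$ such that*
$$R_M(h)\ge c\rho(h),\qquad h\ge2.$$

*Proof.* Take $\varepsilon=c\rho(h)$. By Lemma 5, it suffices to show that $r(\varepsilon)/d_h\to0$ as $c\to0$, uniformly in $h$.

If $a>1$, then $h\varepsilon^{\sigma-1}=c^{\sigma-1}$. For small $c$, we get $r(\varepsilon)\le3K\varepsilon\le3Kcd_h$.

If $a=1$, then $\Phi(\tau)=2e^\tau$. Put
$$\kappa=\frac1{\sigma-1}-\frac1{\mu-1}>0.$$
Whenever $Kc^{\sigma-1}\le\kappa/2$,
$$r(\varepsilon)/d_h=2Kc\,(\ln h)^{\frac1{\sigma-1}}h^{Kc^{\sigma-1}-\kappa}\le Cc.$$

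If $a<1$, then $\Phi(\tau)\le C(1+\tau^{1/(1-a)})$ and $h\rho(h)^{\sigma-a}=d_h^{1-a}$. Therefore
$$r(\varepsilon)\le C\Big(\varepsilon+(h\varepsilon^{\sigma-a})^{\frac1{1-a}}\Big)\le C\Big(c+c^{\frac{\sigma-a}{1-a}}\Big)d_h.\qquad∎$$

### B. Estimates for the solutions

**Theorem 3.** *Under the hypotheses of Theorem 2, there is $c>0$, independent of $h$, such that a solution with $\|\varphi\|_h\le\varepsilon$ satisfies (12) with $t_0=0$ in each of the following cases:*

*(a) $\varepsilon\le c\rho(h)$, with $r=r(\varepsilon)$;*

*(b) $\varepsilon\le ch^{-1/(\sigma-1)}$, with $r=3K\varepsilon$;*

*(c) $\varepsilon\le cd_h$ and $\varphi$ is Lipschitz with constant $\varepsilon^{\mu-\sigma+1}$, with $r=2\varepsilon$.*

*Proof.* Case (a) was established in the proof of Theorem 2. In case (b), $r(\varepsilon)\le3K\varepsilon\le\delta_1d_h$ for small $c$, so Lemmas 5 and 4 apply.

In case (c), the function $z(t)=x(t)-I(t)Q(x(t),x(t-h))$ is absolutely continuous already for $t\ge0$, and $z(0)=x(0)$. As long as $t\le h$ and $\|x\|\le2\varepsilon$,
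$$\|\dot z\|\le C\big(\varepsilon^\mu+\varepsilon^{2\sigma-1}+\varepsilon^{\sigma-1}\varepsilon^{\mu-\sigma+1}\big)\le C\varepsilon^\mu.$$
Hence $\|x(t)\|\le\varepsilon+Ch\varepsilon^\mu+C\varepsilon^\sigma<2\varepsilon$ for small $c$. The bound persists on $[0,h]$, and Lemma 4 applies. ∎

Case (b) has the form of [5, Theorem 3], with constants that are independent of the delay. Case (c) includes the constant initial functions.

## V. Sharpness of the estimates

In this section, $Q$ is homogeneous of degree $\sigma$. Fix $T>0$. For $j=0,1,\dots$, define
$$F_j(\xi)=\Big\{\frac1T\int_{jT}^{(j+1)T}B(t)G(\xi,u(t))\,dt:\ u\text{ measurable},\ \|u(t)\|\le1\Big\}. \tag{16}$$
These sets are compact and convex. By (3) and (7), for $L\ge1/2$ and $\|\xi\|,\|\tilde\xi\|\le L$,
$$F_j(\xi)\subset CL^aU,\qquad F_j(\xi)\subset F_j(\tilde\xi)+CL^{\sigma-1}\|\xi-\tilde\xi\|U. \tag{17}$$
We use two conditions.

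**(H1) Excitation.** There is $c_0>0$ such that $\max_{g\in F_j(\xi)}\xi^\top g\ge c_0\|\xi\|^{a+1}$ for all $j$ and all $\|\xi\|\ge1/2$.

**(H2) Repulsion.** $\mathrm x^\top f(\mathrm x,0)>0$ for $\mathrm x\ne0$, and either $Q(\mathrm x,0)\equiv0$ or $n=1$.

Condition (H2) describes an unstable plant that is stabilised by the delayed terms. It is needed only for $M=\infty$.

**Remark 1.** Let $B$ be $T$-periodic and $a=\sigma-1$. Write $J(\xi)=\frac{\partial Q}{\partial\mathrm x_2}(\xi,0)$. Then (H1) holds as soon as, for each $\xi\ne0$, the row $\xi^\top B(t)J(\xi)$ is not identically zero in $t$. Indeed, by compactness and homogeneity, the mean norm of this row is at least $c\|\xi\|^\sigma$. Also $G(\xi,u)=J(\xi)u+o(\|\xi\|^{\sigma-1}\|u\|)$, uniformly as $\|u\|/\|\xi\|\to0$. It is therefore enough to take $u(t)$ of a small fixed length, directed along the row.

### A. The initial function as a control

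We consider (13) for all $t\ge0$, with measurable $u$. Introduce the slow time $\tau=\varepsilon^{\sigma-1}t$ and the quantities
$$\lambda=T\varepsilon^{\sigma-1},\qquad H=h\varepsilon^{\sigma-1},\qquad\ell=d_h/\varepsilon,\qquad\xi_j=y(jT)/\varepsilon.$$
Thus $H$ is the length of the first delay interval in slow time. The point $\xi_0=x(0)/\varepsilon$ can be chosen freely in $U$.

**Lemma 6.** *There is $s_*>0$ with the following property. Suppose that $\varepsilon(1+\|\xi_i\|)\le s_*$ for all $i\le j$, and put $s=\varepsilon(1+\|\xi_j\|)$. Then the solution of (13) exists on $[jT,(j+1)T]$ and satisfies $\|x(t)-\varepsilon\xi_j\|\le s/4$ there. Moreover, $\|\xi_{j+1}-\xi_j\|\le Cs^\sigma/\varepsilon$, and*
$$\xi_{j+1}=\xi_j+\lambda(g_j+e_j),\qquad g_j\in F_j(\xi_j),\quad\|e_j\|\le C\varepsilon^{\mu-\sigma}(1+\|\xi_j\|)^\mu. \tag{18}$$
*Any $g_j\in F_j(\xi_j)$ can be obtained by a choice of $u$ on this interval.*

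*Proof.* We argue by induction on $j$. The previous step, or the initial condition if $j=0$, gives $\|x(jT)\|\le2s_*$. For small $s_*$, (14) applies and yields $\|x(jT)\|\le2s$.

While $\|x\|\le3s$, both $\dot x$ and $\dot y$ are $O(s^\sigma)$, and so is $x-y$. Hence $x(t)=\varepsilon\xi_j+O(s^\sigma)$ on the whole interval. This proves the first two bounds. By (3), (14) and homogeneity,
$$\dot y=\varepsilon^\sigma B(t)G(\xi_j,u(t))+O(s^{2\sigma-1}+s^\mu).$$
Integration gives (18) and the last assertion. ∎

In the rest of the section, $h\to\infty$, and $\varepsilon=\varepsilon(h)$ is such that $\ell\to\infty$. All $o(\cdot)$ terms are uniform in the index and in the control. For fixed $N\ge1$ and large $h$, Lemma 6 applies as long as the points $\xi_j$ stay in $N\ell U$. Since $\varepsilon^{\mu-\sigma}\ell^{\mu-1}=1/H$, for $1/2\le\|\xi_j\|\le N\ell$ it gives
$$\|\xi_{j+1}-\xi_j\|=o(\|\xi_j\|),\qquad\|e_j\|\le C_3N^{\mu-a}\eta\|\xi_j\|^a,\qquad\eta:=\frac{\ell^{1-a}}H. \tag{19}$$
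We say that the level $N\ell$ is *reached* at the slow time $j\lambda$ if $j$ is the first index with $\|\xi_j\|\ge N\ell$.

**Lemma 7.** *Let $\vartheta\in(0,1)$. Let $M$ be finite, or let $M=\infty$ and (H2) hold. There is $N\ge1$, depending only on the system, $M$ and $\vartheta$, with the following property for large $h$. If some solution of (13) reaches the level $N\ell$ by the slow time $(1-\vartheta)H$, then $R_M(h)\le\varepsilon$.*

*Proof.* Let the level be reached at the index $j$, and put $t_*=jT\le(1-\vartheta)h$. By Lemma 6 and (14), $x(t_*)\to0$ as $h\to\infty$, and $\|x(t_*)\|>Nd_h/2$.

Approximate $u$ in $L^1(0,t_*)$ by a continuous function with values in $U$ that vanishes at $t_*$. By Gronwall's inequality, this changes $x(t_*)$ arbitrarily little. Extend $u$ by zero up to $(1-\vartheta/2)h$, and then linearly to the value $u(h)=x(0)/\varepsilon$. Now $\varphi(t-h)=\varepsilon u(t)$ is a continuous initial function with $\|\varphi\|_h\le\varepsilon$, and its solution satisfies $\|x(t_*)\|>Nd_h/2$. For finite $M$, it suffices to take $N\ge2M$.

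Under (H2), we claim that with $u=0$ the solution escapes to infinity within a time $C\|x(t_*)\|^{1-\mu}$. If $Q(\mathrm x,0)\equiv0$, this follows from $\frac d{dt}\|x\|\ge c\|x\|^\mu$.

If $n=1$, the solution keeps its sign, and $\frac d{dt}|x|^{1-\sigma}$ equals $-c|x|^{\mu-\sigma}$ plus a function of $t$ with bounded integral. Since $x(t_*)$ is small,
$$|x(t)|^{1-\sigma}\le2|x(t_*)|^{1-\sigma}-c\int_{t_*}^t|x(s)|^{\mu-\sigma}ds.$$
Thus $|x(t)|\ge c|x(t_*)|$, and the right-hand side would become negative after a time $C|x(t_*)|^{1-\mu}$. This proves the claim.

The escape takes at most $C(N/2)^{1-\mu}h$, which is less than $\vartheta h/2$ for large $N$. So it occurs while $u=0$, and $\varphi$ lies outside the attraction region. ∎

**Lemma 8.** *Assume (H1), fix $N\ge1$, and let $h$ be large with $C_3N^{\mu-a}\eta\le c_0/2$. Suppose that the level $N\ell$ has not been reached up to the index $i$, and that $\|\xi_i\|\ge L\ge1$. Then the control can be continued so that this level is reached within an additional slow time*
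$$\lambda+\frac{2^{a+1}}{c_0}\int_L^{N\ell}s^{-a}ds. \tag{20}$$

*Proof.* At each step, choose $g_j$ attaining the maximum in (H1). By (18) and (19),
$$\|\xi_j\|+\tfrac12\lambda c_0\|\xi_j\|^a\le\|\xi_{j+1}\|\le2\|\xi_j\|.$$
The integral of $s^{-a}$ from $\|\xi_j\|$ to $\|\xi_{j+1}\|$ is therefore at least $2^{-a-1}c_0\lambda$. Sum this over all steps except the one that reaches the level. ∎

### B. The order of the radius

**Theorem 4.** *In addition to the hypotheses of Theorem 2, let $Q$ be homogeneous of degree $\sigma$, and let (H1) hold. Then $R_M(h)\asymp\rho(h)$ for every finite $M$. If (H2) holds as well, then $R_\infty(h)\asymp\rho(h)$.*

*Proof.* Only the upper bound remains. Take $N$ from Lemma 7 with $\vartheta=1/2$. Let $\varepsilon=A\rho(h)$ with a constant $A$, so that $\ell\to\infty$, and let $\|\xi_0\|=1$. Put
$$W=\frac1H\int_1^{N\ell}s^{-a}ds.$$
Since $\lambda/H=T/h\to0$, Lemmas 7 and 8 give $R_M(h)\le\varepsilon$ for large $h$, provided that $\eta$ and $W$ are below fixed positive thresholds. There are three cases.

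- If $a>1$, then $H=A^{\sigma-1}$. So $\eta\to0$ and $W\le A^{1-\sigma}/(a-1)$.
- If $a=1$, then $H=A^{\sigma-1}\ln h$ and $\ell=h^\kappa H^{-1/(\sigma-1)}$. So $\eta\to0$ and $W\to\kappa A^{1-\sigma}$.
- If $a<1$, then $\eta=d_h^{\mu-a}/\varepsilon^{\sigma-a}=A^{a-\sigma}$ and $W\le N^{1-a}\eta/(1-a)$.

In each case a sufficiently large $A$ works. ∎

**Corollary 1.** *Let (4) be asymptotically stable, and let (5) hold. Then, for $h\ge2$,*
$$R_\infty(h)\ge c\begin{cases}h^{-\frac{\mu-\sigma+1}{\mu-1}},&\sigma<2,\\ h^{-1}\ln h,&\sigma=2,\\ h^{-\frac1{\sigma-1}},&\sigma>2.\end{cases}$$
*For every pair $(\mu,\sigma)$ satisfying (5), there is such a system for which $R_\infty(h)$ has exactly this order.*

*Proof.* The bound is Theorem 2 with $a=\sigma-1$. For the second assertion, take $n=1$, $B(t)=\cos t$, and
$$f=|\mathrm x_1|^{\mu-1}\mathrm x_1-2|\mathrm x_2|^{\mu-1}\mathrm x_2,\qquad Q=(\mathrm x_1^2+\mathrm x_2^2)^{\frac{\sigma-1}2}\mathrm x_2.$$
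Condition (H2) is evident, and (H1) follows from Remark 1. ∎

### C. The leading term

Let $B$ be $T$-periodic, so that $F_j=F$ does not depend on $j$. Consider the differential inclusion
$$\zeta'(\tau)\in F(\zeta(\tau)),\qquad\|\zeta(0)\|\le1. \tag{21}$$
For $L>1$, let $\Theta(L)$ be the infimum of the times at which a solution of (21) has norm $L$. This function is nondecreasing. Denote its limit at infinity by $\Theta_\infty$. Neither quantity depends on $f$.

**Theorem 5.** *In addition to the hypotheses of Theorem 2, let $Q$ be homogeneous of degree $\sigma$, and let $B$ be $T$-periodic. Let $M$ be finite, or let $M=\infty$ and (H2) hold.*

*(a) If $a>1$ and (H1) holds, then $0<\Theta_\infty<\infty$ and*
$$R_M(h)\sim\big(\Theta_\infty/h\big)^{\frac1{\sigma-1}}.$$

*(b) If $a=1$ and, for some $c_0>0$,*
$$F(\xi)\supset c_0\|\xi\|U\qquad\text{for }\|\xi\|\ge1/2, \tag{22}$$
*then $\Theta(h^\kappa)\asymp\ln h$ and*
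$$R_M(h)\sim\big(\Theta(h^\kappa)/h\big)^{\frac1{\sigma-1}},\qquad\kappa=\frac1{\sigma-1}-\frac1{\mu-1}.$$

*Proof.* In each step we prescribe $H$, which determines $\varepsilon=(H/h)^{1/(\sigma-1)}$. We denote by $\xi(\tau)$ the polygonal path with $\xi(j\lambda)=\xi_j$. Controls coming from initial functions are extended by zero for $t>h$.

*(a), lower bound.* Since $F$ is locally bounded, $\Theta_\infty>0$. Fix a constant $H\in(0,\Theta_\infty)$ and a number $L$ with $\Theta(L)>H$. We claim that, for large $h$, every solution of (13) satisfies $\|\xi_j\|\le L+1$ whenever $j\lambda\le H$.

Otherwise, follow the polygonal path up to the first index that violates this bound. By (17) and (18), the path stays in $(L+2)U$, and $\operatorname{dist}(\xi',F(\xi))=o(1)$. Apply Filippov's theorem to the composition of $F$ with the projection onto $(L+2)U$. We obtain an exact solution that starts at $\xi_0$ and attains the norm $L$ by the time $H$. Until it first does so, it solves (21). This contradicts $\Theta(L)>H$.

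The claim and Lemma 6 give $\|x\|=O(\varepsilon)=o(d_h)$ on $[-h,h]$. By Lemma 4, $R_M(h)\ge\varepsilon$ for large $h$. Hence $\liminf hR_M(h)^{\sigma-1}\ge\Theta_\infty$. Theorem 4 now shows that $\Theta_\infty$ is finite.

*(a), upper bound.* Fix a constant $H>\Theta_\infty$. Choose $\vartheta>0$ and $L>1$ such that
$$\Theta_\infty+4\vartheta H\le H,\qquad\frac{2^{a+1}}{c_0}\int_L^\infty s^{-a}ds\le\vartheta H.$$
Let $\zeta$ be a solution of (21) that first attains the norm $L+1$ at a time $\tau_1<\Theta_\infty+\vartheta H$. Put $\zeta_j=\zeta(j\lambda)$ for $j\lambda\le\tau_1$. By (17) and convexity, $(\zeta_{j+1}-\zeta_j)/\lambda$ lies within $O(\lambda)$ of $F(\zeta_j)$.

Take $\xi_0=\zeta_0$, and let $g_j$ be the point of $F(\xi_j)$ nearest to this quotient. While $\|\xi_j\|\le L+2$,
$$\|\xi_{j+1}-\zeta_{j+1}\|\le(1+C\lambda)\|\xi_j-\zeta_j\|+o(\lambda).$$
The discrete Gronwall inequality gives $\|\xi_j-\zeta_j\|=o(1)$ for $j\lambda\le\tau_1$. In particular, $\|\xi_i\|\ge L$ for $i=\lfloor\tau_1/\lambda\rfloor$.

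Take $N$ from Lemma 7. Since $\eta\to0$, Lemma 8 shows that the level $N\ell$ can be reached by the slow time $\Theta_\infty+2\vartheta H+\lambda\le(1-\vartheta)H$. Thus $R_M(h)\le\varepsilon$ for large $h$, which proves (a).

*(b), preparation.* Outside $U$, the solutions of (21) satisfy $\|\zeta'\|\le C\|\zeta\|$. By (22), the radial motion $\zeta'=c_0\zeta$ is admissible for $\|\zeta\|\ge1$. Hence
$$c\ln L\le\Theta(L)\le C\ln L,\qquad0\le\Theta(L')-\Theta(L)\le c_0^{-1}\ln(L'/L)\quad(L'\ge L).$$
Take $H=\beta\Theta(h^\kappa)$ with a constant $\beta>0$. Then $\ln\ell=\kappa\ln h+O(\ln\ln h)$, and so
$$\Theta(\nu\ell)=(1+o(1))H/\beta\qquad\text{for every fixed }\nu>0. \tag{23}$$
Also $\eta=1/H\to0$. For $1/2\le\|\xi_j\|=O(\ell)$ and $\|\xi-\xi_j\|=O(\lambda\|\xi_j\|)$, relations (17) and (19) give
$$\|e_j\|=o(\|\xi_j\|),\qquad\operatorname{dist}_{\mathrm H}\big(F(\xi),F(\xi_j)\big)=O(\lambda\|\xi_j\|^\sigma)=o(\|\xi_j\|). \tag{24}$$
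Here $\operatorname{dist}_{\mathrm H}$ is the Hausdorff distance, and we used $\lambda\ell^{\sigma-1}=Td_h^{\sigma-1}\to0$.

*(b), lower bound.* Let $\beta<1$ and $\nu=\delta_M^*/2$. Suppose that the level $\nu\ell$ is reached by the slow time $H$. Consider the polygonal path from its last preceding visit to $U$ until this level is reached. Steps starting in $U/2$ have length $o(1)$, so all segments involved start outside $U/2$. By (24), (22) and convexity, along this part of the path
$$\xi'\in F(\xi)+\omega c_0\|\xi\|U\subset(1+\omega)F(\xi),\qquad\omega=o(1).$$
Slowing the path down by the factor $1+\omega$ produces a solution of (21). Thus $\Theta(\nu\ell)\le(1+\omega)H$, which contradicts (23) for large $h$.

The level is therefore not reached, and Lemma 6 gives $\|x\|\le2\nu d_h=\delta_M^*d_h$ on $[-h,h]$. Hence $R_M(h)\ge\varepsilon$.

*(b), upper bound.* Let $\beta>1$. Choose $\vartheta\in(0,1)$ with $(1-\vartheta)^2\beta>1$, and take $N$ from Lemma 7. There is a solution $\zeta$ of (21) that goes from the unit sphere to the sphere of radius $2N\ell$, stays between them, and takes a time at most $\Theta(2N\ell)+1$. For the indices at which they are defined, put
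$$\zeta_j=\zeta\big((1-\vartheta)j\lambda\big),\qquad\xi_0=\zeta_0,\qquad g_j=(\zeta_{j+1}-\xi_j)/\lambda.$$
We check by induction that $g_j\in F(\xi_j)$. If the earlier choices are admissible, then $\xi_j=\zeta_j+\lambda e_{j-1}$, where $e_{-1}=0$. Thus the errors do not accumulate. By (19), $\|e_{j-1}\|=o(\|\xi_j\|)$, and consequently $1/2\le\|\xi_j\|\le3N\ell$. Now (24), (22) and convexity give, for large $h$,
$$g_j=\frac{\zeta_{j+1}-\zeta_j}\lambda-e_{j-1}\in(1-\vartheta)F(\xi_j)+\vartheta c_0\|\xi_j\|U\subset F(\xi_j).$$
At the last index, $\|\xi_j\|\ge N\ell$. By (23), the slow time used is at most
$$\frac{(1+o(1))H}{\beta(1-\vartheta)}\le(1-\vartheta)H.$$
Lemma 7 yields $R_M(h)\le\varepsilon$. Letting $\beta\to1$ from both sides completes the proof. ∎

## VI. Example

Consider the four scalar equations
$$\dot x(t)=x^5(t)-2x^5(t-h)+\cos t\;x^a(t)\,x^{4-a}(t-h),\qquad a=0,1,2,3. \tag{25}$$
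They have the same degrees $\mu=5$ and $\sigma=4$, and the same delay free part $\dot x=-x^5$. Condition (7) holds with the indicated $a$, and (H2) is satisfied. Take $T=2\pi$. For $|u|\le1$, the power $u^{4-a}$ fills $[0,1]$ if $a$ is even and $[-1,1]$ if $a$ is odd. Therefore
$$F(\xi)=b_a|\xi|^a\,[-1,1],\qquad b_0=b_2=\frac1\pi,\qquad b_1=b_3=\frac2\pi.$$
So (H1) holds in all four cases, and (22) holds for $a=1$. Moreover,
$$\Theta(L)=\frac1{b_a}\int_1^Ls^{-a}ds,\qquad\kappa=\frac1{12}.$$
The conclusions of Theorems 4 and 5 are collected in Table I.

**Table I.** Radius of the attraction region of (25) as $h\to\infty$

| $Q$ | $R_\infty(h)$ |
|---|---|
| $x^4(t-h)$ | $\asymp h^{-5/16}$ |
| $x(t)\,x^3(t-h)$ | $\sim\big(\pi\ln h/(24h)\big)^{1/3}$ |
| $x^2(t)\,x^2(t-h)$ | $\sim(\pi/h)^{1/3}$ |
| $x^3(t)\,x(t-h)$ | $\sim\big(\pi/(4h)\big)^{1/3}$ |

For all four equations, the earlier estimate (6) is $O(h^{-1/2})$. On the other hand, Theorem 3(c) shows that constant initial functions are attracted up to the size $ch^{-1/4}$. A numerical test restricted to constant initial functions would thus overestimate the radius by a factor that grows without bound with the delay.

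## VII. Concluding remarks

For system (1) in the range (5), any loss of attraction radius below the natural scale $h^{-1/(\mu-1)}$ arises on the first delay interval, where the initial function acts as a control. This gives the best lower bound for the radius over the whole class, with a change of regime at $\sigma=2$. Under the conditions of Theorem 5, it also gives the leading term for an individual system.

Two points remain open. For $a<1$, only the order of the radius has been found. Without (H2), the upper bounds concern $R_M$ with finite $M$, and we do not decide whether the solutions that leave the ball of radius $Mh^{-1/(\mu-1)}$ eventually return to the origin.
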